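# A Loss Identity and a Short Proof of the Block Projection Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Cai's oracle inequality for blockwise James–Stein estimation of a normal mean. It gives the original constants for every block length $L\ge1$ and every threshold $\lambda\ge1$. The proof rests on one algebraic fact: the realized loss of the rule is a convex combination of the signal energy and of the noise energy minus the threshold. This fact replaces the analysis of noncentral chi-square distributions in the original proof. We also supply the cases $L\le3$, whose proofs were omitted there.

**Keywords:** James–Stein Estimator; Block Thresholding; Oracle Inequality; Wavelet.

**AMS Subject Classification:** Primary 62G05, Secondary 62G20.

## 1 Introduction

Block thresholding shrinks neighboring wavelet coefficients by a common factor. Cai (1998, 1999) took this factor from the James–Stein rule and proved the block projection (BP) oracle inequality, a counterpart for blocks of the inequality of Donoho and Johnstone (1994). The convergence rates of his *BlockJS* estimator are deduced from it. Theorem numbers and descriptions of his proof below refer to the 1998 report.

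The inequality combines two bounds on the risk of one block. The bound for a large signal is immediate from Stein's (1981) formula when $L\ge4$. The bound for a small signal is the hard part. Cai expands the noncentral chi-square law as a Poisson mixture, differentiates in the noncentrality parameter, and determines the sign of every coefficient of the resulting series. This last step needs a lemma comparing chi-square tails of different degrees of freedom. Short blocks are exceptions in both bounds, and their verification is omitted. I know of no simpler earlier proof with the same constants.

The closest work in method bounds the loss for each value of the noise. Chesneau, Fadili and Starck (2010) treat the same rule under general noise, and Klopp and Noskov (2026, Lemma C.1) treat block soft thresholding. These arguments split according to whether the noise energy exceeds a quarter of the energy threshold. They give rates, but not the constants or the tail probability in Cai's inequality.

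Here the loss is computed exactly, and the bound for a small signal is read off in every dimension. For a large signal and $L\ge4$ we keep Cai's use of Stein's formula. A separate elementary calculation covers a large signal when $L\le3$.

Section 2 states the oracle inequalities and the identity. Section 3 records the consequences for wavelet estimation, and Section 4 compares the two arguments. All proofs are in Section 5.

## 2 Oracle Inequality

### 2.1 Block Projection Oracle

Let $y\sim N(\theta,\sigma^2I_n)$ with $\sigma$ known, and write $R(\hat\theta,\theta)=n^{-1}E\|\hat\theta-\theta\|^2$. Split the indices into $N=n/L$ blocks $B$ of length $L$. The estimator and the ideal risk are

$$\hat\theta_B=\Big(1-\frac{\lambda L\sigma^2}{\|y_B\|^2}\Big)_+y_B,\qquad R_{oracle}=\frac1n\sum_B\big(\|\theta_B\|^2\wedge L\sigma^2\big).\tag{1}$$

Let $\lambda_*=4.50524\ldots$ be the root above $1$ of $\lambda-\log\lambda=3$. The following are Theorems 1 and 9 of Cai (1998).

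**Theorem 1 (BP Oracle Inequality).** *Let $\lambda=\lambda_*$, and let $L\ge\log n$ or $L=\lfloor\log n\rfloor\ge2$. For every $\theta$,*

$$R(\hat\theta,\theta)\le\frac1n\sum_B\big(\|\theta_B\|^2\wedge\lambda_*L\sigma^2\big)+\frac{2\sigma^2}n\le\lambda_*R_{oracle}+\frac{2\sigma^2}n.\tag{2}$$

**Theorem 2.** *For every $L\ge1$, $\lambda\ge1$ and $\theta$,*

$$R(\hat\theta,\theta)\le\frac1n\sum_B\big(\|\theta_B\|^2\wedge\lambda L\sigma^2\big)+4\sigma^2P(\chi_L^2>\lambda L).\tag{3}$$

*In particular, $R(\hat\theta,\theta)\le\lambda R_{oracle}+4\sigma^2P(\chi_L^2>\lambda L)$.*

**Remark:** The condition on $L$ in Theorem 1 allows Cai's choice $L=\log n$ to be rounded either way. The range $\lambda\ge1$ is the one assumed in his proof.

### 2.2 The Loss on One Block

By scaling and summing, it is enough to study one block with $\sigma=1$. Let $x=\mu+z$ with $z\sim N(0,I_L)$, and put

$$t=\lambda L,\qquad c=(1-t/\|x\|^2)_+,\qquad m=\|\mu\|,\qquad Q=\|z\|^2,\qquad r=E\|cx-\mu\|^2,$$

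with $c=0$ at $x=0$.

**Lemma 1 (Loss Identity).** *For all $\mu,z\in\mathbb R^L$ and $t>0$,*

$$\|cx-\mu\|^2=(1-c)\,m^2+c\,(Q-t).\tag{4}$$

Since $0\le c\le1$, this gives the bound for a small signal at once:

$$r\le m^2+E(Q-t)_+.\tag{5}$$

The remainder does not involve $\mu$. The next lemma deals with a large signal.

**Lemma 2.** *Suppose $m^2\ge t\ge L$. If $L\ge4$ or $t\ge4L$, then $r\le t$. In all cases $r\le t+4P(Q>t)$.*

Theorem 2 allows a remainder of $4L\,P(Q>t)$ per block. Inside his proof, in display (38), Cai obtains a smaller one. Neither theorem needs it, but it too follows from the identity.

**Proposition 1.** *For all $L\ge1$, $t\ge L$ and $\mu$, we have $r\le(m^2\wedge t)+4P(Q>t)$.*

## 3 Optimality of the BlockJS Procedure

Take a periodized orthonormal wavelet basis on $[0,1]$, generated by compactly supported $C^1$ functions $\phi,\psi$ with $\int\phi=1$. Let $\xi$ be the vector of coarse coefficients of $f$, and $\theta_j$ its vector of wavelet coefficients at level $j\ge j_0$. For $\alpha>0$, $1\le p\le\infty$ and $s=\alpha+\frac12-\frac1p$, set

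$$\mathcal F=\{f:\ \|\xi\|_p\le M,\ \ \|\theta_j\|_p\le M2^{-js}\text{ for all }j\ge j_0\}.$$

This class contains the Besov balls $B^\alpha_{p,q}(M)$, in the sequence norm, for every $q$.

Let $n=2^J\ge8$ and $\sigma^2=\epsilon^2/n$. In the *sequence model* the coefficients are observed with independent $N(0,\sigma^2)$ errors. In the *regression model* one observes $y_i=f(i/n)+\epsilon z_i$ with independent standard normal $z_i$, and takes the discrete wavelet transform of $n^{-1/2}y$.

The *BlockJS* estimator $\hat f$ keeps the coarse coefficients and discards the levels $j\ge J$. At the other levels it applies (1) with $L=\lfloor\log n\rfloor$ and $\lambda=\lambda_*$. The last block of a level may be shorter, and it uses the same threshold.

**Corollary 1.** *In the sequence model, assume $p\ge2$ or $\alpha\ge1/p$. In the regression model, assume $\alpha>1/p$ and take $f$ continuous. Then, with $C$ independent of $n$,*

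$$\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\le C\,n^{-\frac{2\alpha}{1+2\alpha}}(\log n)^{\frac{(2/p-1)_+}{1+2\alpha}}.$$

The sequence statement is Cai's Theorems 6 and 7. His Theorems 3 and 4 state the regression version without the condition $\alpha>1/p$, which makes point evaluation continuous. We claim it only under that condition. The deduction of the corollary is standard and is included for completeness.

## 4 Discussion

Lemma 1 is the classical formula for the squared norm of a convex combination. That formula is also used to obtain sharp oracle inequalities in aggregation; see Dai, Rigollet and Zhang (2012). The point here is that the James–Stein weight makes its cross term exactly $ct$. I have not found this observation in the work on block thresholding.

The identity removes the Poisson mixture, the monotonicity argument, the formula for the differences of coefficients and the lemma comparing tails. For $L\ge4$, each theorem now needs only the identity, Stein's formula and one central chi-square integral. The longest calculation for the two theorems concerns $L\le3$, and it fills the omission in the original proof.

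Finally, (4) uses no probability. Hence (5) holds for noise of any distribution, including dependent or uncentered noise.

## 5 Proofs

### 5.1 The Oracle Inequalities

**Proof of Lemma 1.** Since $cx-\mu=cz-(1-c)\mu$ and $z+\mu=x$,

$$\|cx-\mu\|^2=c\|z\|^2+(1-c)\|\mu\|^2-c(1-c)\|x\|^2.$$

Either $c=0$ or $(1-c)\|x\|^2=t$. In both cases $c(1-c)\|x\|^2=ct$. ∎

**Proof of Lemma 2 for $L\ge4$.** Stein's (1981) formula says that, for Lipschitz $g:\mathbb R^L\to\mathbb R^L$,

$$E\|x-g(x)-\mu\|^2=E\big[L+\|g(x)\|^2-2\operatorname{div}g(x)\big].$$

Take $g(x)=(1-c)x$. Its divergence is $L$ when $\|x\|^2<t$ and $(L-2)(1-c)$ when $\|x\|^2>t$. Thus, for every $L$,

$$r=EU,\qquad U=\begin{cases}\|x\|^2-L,&\|x\|^2\le t,\\ cL+(1-c)(t+4-L),&\|x\|^2>t.\end{cases}\tag{6}$$

If $4\le L\le t$, then $U\le t$. The cases $L\le3$ are in Section 5.2. ∎

**Proof of Theorem 2.** The $\chi_L^2$ density satisfies $-2f_L'(q)=\big(1-\frac{L-2}q\big)f_L(q)$. Multiplying by $(q-t)_+$ and integrating by parts gives

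$$E\Big[(Q-t)_+\Big(1-\frac{L-2}Q\Big)\Big]=2P(Q>t).\tag{7}$$

On $\{Q>t\}$ the second factor is at least $1/L$, because $t\ge L$. Hence $E(Q-t)_+\le2L\,P(Q>t)$. Use (5) if $m^2\le t$, and Lemma 2 otherwise, to get

$$r\le(m^2\wedge t)+4L\,P(Q>t).$$

Rescale, add over the $n/L$ blocks and divide by $n$. ∎

**Proof of Theorem 1.** Let $a=(1-1/\lambda_*)/2$. Since $a>1/e$, we have $v_+\le e^{av}$ for all real $v$. Therefore

$$E(Q-t)_+\le e^{-at}(1-2a)^{-L/2}=e^{-L(\lambda_*-1-\log\lambda_*)/2}=e^{-L}.$$

As $t\ge4L$, inequality (5) and Lemma 2 give

$$r\le(m^2\wedge t)+e^{-L}.\tag{8}$$

Rescale and add over the blocks. Under either condition on $L$ we have $(n/L)e^{-L}\le2$, which proves (2). ∎

### 5.2 Blocks of Length at Most Three

**Proof of Lemma 2 for $L\le3$.** The function $U$ can now exceed $t$ outside the threshold sphere. We use the fact that $\|x\|$ cannot concentrate near that sphere. Put $\tau=\sqrt t$ and $\kappa=t+4-2L>0$. By (6),

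$$r-t\le4-L-Eh(\|x\|),\qquad h(\rho)=\begin{cases}4,&\rho\le\tau,\\ \kappa(1-t/\rho^2),&\rho>\tau.\end{cases}$$

Suppose that the density $p_L$ of $\|x\|$ is at most $D$ on $(\tau,\infty)$. Take $\delta\in(0,1)$ with $\kappa\delta(2-\delta)\le4$, and set $b=\tau/(1-\delta)$. Outside $(\tau,b)$ we have $h\ge h(b)=\kappa\delta(2-\delta)$. Inside it, $h\le h(b)$ and $\int_\tau^b(h(b)-h(\rho))\,d\rho=\kappa\tau\delta^2$. Consequently

$$r-t\le4-L-\kappa\delta(2-\delta)+D\kappa\tau\delta^2.\tag{9}$$

The choice $\delta=\min\{2/\kappa,\ 1/(1+D\tau)\}$ is always allowed, and it gives

$$r-t\le4-L-\min\Big\{2,\ \frac\kappa{1+D\tau}\Big\}.\tag{10}$$

Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $v=\rho-m$. The formulas for $p_L$ come from polar coordinates. We use $\rho/m\le e^{v/m}$ and $m^2\ge t\ge L$.

*Case $L=3$.* Here

$$p_3(\rho)=\frac\rho m\{\varphi(v)-\varphi(\rho+m)\}\le\varphi(0)e^{1/(2m^2)}<\tfrac12.$$

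If $t\ge4$, then $\kappa=t-2\ge1+\tau/2$, so (10) gives $r\le t$. If $t<4$, it gives $r-t\le1<4P(Q>t)$, because $P(\chi_3^2>4)>0.26$.

*Case $L=2$.* Since $1-\cos\omega\ge2\omega^2/\pi^2$ on $[0,\pi]$,

$$p_2(\rho)=\frac\rho\pi e^{-v^2/2}\int_0^\pi e^{-\rho m(1-\cos\omega)}d\omega\le\sqrt{\frac{\pi\rho}{8m}}\,e^{-v^2/2}\le\sqrt{\frac\pi8}\,e^{1/(8m^2)}<0.67.$$

Now $\kappa=t$. The ratio $t/(1+0.67\tau)$ increases with $t$ and is at least $0.4t$ for $t\le5$. So (10) gives $r-t\le0.4(5-t)_+$. This is at most $4P(Q>t)=4e^{-t/2}$, a convex function whose tangent at $t=3$ is $2e^{-3/2}(5-t)$, with $2e^{-3/2}>0.4$.

*Case $L=1$.* For $\rho>\tau$ we have $p_1(\rho)=\varphi(v)+\varphi(\rho+m)\le\varphi(0)+\varphi(2\tau)$, and $\kappa=t+2$. We show that

$$r-t\le(2-\tau)_+.\tag{11}$$

For $1\le\tau\le3/2$, take $D=5/11$ and $\delta=1/(1+D\tau)$. This is allowed because $\delta\le11/16$ and $\kappa\le17/4$. Then (9) reads

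$$r-t\le3-\frac{11(\tau^2+2)}{11+5\tau}.$$

The right side is below $2-\tau$, since $6\tau^2-16\tau+11>0$ for all $\tau$.

For $\tau\ge3/2$, take $D=0.41$ and $\delta=2/(t+1)$. Then $\kappa\delta(2-\delta)=4-4/(t+1)^2$ and $\kappa\tau\delta^2\le4/\tau$, so

$$r-t\le-1+\frac4{(\tau^2+1)^2}+\frac{1.64}\tau.$$

On this range the right side is convex and decreasing. It is below $1/2$ at $\tau=3/2$ and below $0$ at $\tau=2$. This proves (11).

Finally, $4P(Q>t)=8(1-\Phi(\tau))$ is convex in $\tau>0$. Its tangent at $3/2$ exceeds $1.05$ at $\tau=1$ and $0.01$ at $\tau=2$. Hence $4P(Q>t)\ge(2-\tau)_+$ for $\tau\ge1$.

In each of the three cases, the bound obtained gives $r\le t$ when $t\ge4L$. ∎

This completes the proofs of Theorems 1 and 2.

### 5.3 The Refinement and the Rates

**Proof of Proposition 1.** By Lemma 2 it suffices to show $r\le m^2+4P(Q>t)$. For $L=1$ this follows from (5) and (7), so let $L\ge2$.

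Rotate so that $\mu=(m,0,\dots,0)$, and put $u=(Q-t)_+$. By (4), $r-m^2=E[c(Q-t-m^2)]$. The integrand is positive only when $u>m^2$. On that event, $\|x\|^2\le Q+2m^2+z_1^2$ gives $c\le(u+2m^2+z_1^2)/Q$. Since $(u-m^2)(u+2m^2)\le\frac98u^2$ and $E(z_1^2\mid Q)=Q/L$,

$$r-m^2\le E\Big[\frac uQ\Big(\frac98u+\frac QL\Big)\Big]\le2E\Big[\frac uQ(Q-L+2)\Big]=4P(Q>t).$$

The second inequality uses $L\ge2$ and $u\le Q-L$ on $\{u>0\}$. The equality is (7). ∎

**Proof of Corollary 1.** The bound (8) also holds for a block of length $\ell<L$, because $t\ge4\ell$ and $\chi_\ell^2$ is stochastically smaller than $\chi_L^2$. In the sequence model the risk is therefore at most

$$\frac Cn+\sum_{j_0\le j<J}A_j+\sum_{j\ge J}\|\theta_j\|_2^2,\qquad A_j=\sum_{B\text{ at level }j}\big(\|\theta_B\|^2\wedge\lambda_*L\sigma^2\big).$$

By Hölder's inequality the case $p>2$ reduces to $p=2$, so let $p\le2$. The last sum is $O(n^{-2s})$, which suffices because $s=\alpha$ or $s\ge1/2$. Counting blocks, and using $a\wedge b\le a^{p/2}b^{1-p/2}$ with $\|\theta_B\|_2\le\|\theta_B\|_p$, we get

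$$A_j\le C\min\big\{(2^j+L)/n,\ \ 2^{-jsp}(L/n)^{1-p/2}\big\}.$$

Let $K=(nL^{2/p-1})^{1/(1+2\alpha)}$. Use the first bound when $2^j\le K$ and the second otherwise. Then $\sum_jA_j\le C(K+JL)/n$, which is the stated rate.

For regression, let $p$ again be arbitrary. The empirical coefficients are those of

$$Tf(x)=\sum_{i\in\mathbb Z}f(i/n)\,\phi(nx-i),$$

with $f$ extended periodically, plus independent $N(0,\sigma^2)$ errors. The function $Tf$ has no coefficients at levels $j\ge J$, and $\sum_jA_j(Tf)\le2\sum_jA_j(f)+2\|Tf-f\|_2^2$. So it remains to bound $\|Tf-f\|_2$.

Put $w=p\vee2$ and $\beta=\alpha-1/p+1/w>1/w$, so that $\|\theta_j\|_w\le M2^{-j(\beta+1/2-1/w)}$. Let $f_j$ be the component of $f$ at level $j$. The wavelet series converges uniformly, so $T$ may be applied to it term by term.

For $j<J$, use compact support, the bound $\|\psi_{jk}'\|_\infty\le C2^{3j/2}$ and the fact that $T$ reproduces constants. They give

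$$\|Tf_j-f_j\|_w\le Cn^{-1}2^{j(3/2-1/w)}\|\theta_j\|_w\le Cn^{-1}2^{j(1-\beta)}.$$

The coarse component likewise contributes $C/n$. For $j\ge J$, each $\psi_{jk}$ is nonzero at a bounded number of sample points, so

$$\|Tf_j\|_w+\|f_j\|_w\le Cn^{-1/w}2^{j/2}\|\theta_j\|_w\le Cn^{-1/w}2^{-j(\beta-1/w)}.$$

Summing gives $\|Tf-f\|_2\le C(n^{-\beta}+J/n)$. Since $\beta=\alpha$ or $\beta>1/2$, the square of this bound is $O(n^{-2\alpha/(1+2\alpha)})$. ∎
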